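# An Entropy Law for Optimal Routing in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-delay routing problem is solved asymptotically for random networks with prescribed degrees between 3 and a constant. The links are full-duplex, and their capacities are arbitrary numbers in a fixed positive interval. The largest total rate of uniform traffic that such an $n$-node network can carry is $(1+o(1))S^*/\log n$, where $S^*$ is the largest entropy of a circulation that respects the capacities and makes no U-turns. At any fixed fraction of this rate, the optimal M/M/1 cost is given, within a factor $1+o(1)$, by a convex program with a bounded number of variables per node. Every other traffic matrix with the same total and sufficiently small rates at each node can be routed at almost no greater cost, even if it is chosen after the graph is drawn. An algorithm is given that finds link flows within relative error $\epsilon$ of this cost. Its number of iterations is polynomial in $1/\epsilon$ and independent of the number of nodes, the diameter, and the number of origin-destination pairs. For equal capacities, random wiring is shown to have asymptotically the largest uniform throughput of all wirings with the same degrees.

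## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Basics

A routing algorithm divides the traffic of each origin-destination (OD) pair among the paths that join the pair. Three questions arise for a large network: how much traffic it can carry, what delay the best routing incurs, and how many iterations are needed to find that routing's link flows.

Antonio, Tsai and Huang [1] studied the last question. They reported that the iteration count of a gradient projection algorithm barely changes with the number of nodes. They sought an explanation in the small diameter of random graphs, and for sparse graphs they stated a conditional poly-logarithmic bound. An argument through the diameter cannot give a constant in the sparse case, because the diameter grows like $\log n$. For sparse random graphs with unequal capacities, the first two questions appear to have been answered only up to constant factors.

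The present paper treats all three questions for random graphs of bounded degree and minimum degree three. The starting point is that a packet must select one destination out of $n$. The turns on its route must therefore carry about $\log n$ units of entropy, so traffic of total rate $R$ must produce entropy at rate $R\log n$. It is shown that, when no single node has a large demand, *this one inequality asymptotically replaces all of the OD constraints*. The remaining problem involves only neighboring nodes and one global multiplier, and it can be solved to fixed accuracy in a bounded number of iterations.

### B. Formulation of the Optimal Routing Problem

**Delay Model**

The network is a simple graph $G$ with $n$ nodes, in which node $v$ has degree $d_v\le\Delta$. Each edge consists of two directed links $a$ and $\bar a$ with equal capacities $C_a=C_{\bar a}$. The set of links is $\mathcal L$. As in [1,2], the cost of a vector $F$ of link flows is

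$$D(F)=\sum_{a\in\mathcal L}\frac{F_a}{C_a-F_a},\tag{1}$$

with $D(F)=\infty$ if some $F_a\ge C_a$. Logarithms are natural.

**Preliminary Notation**

- $r=(r_w)$: the traffic matrix, indexed by ordered pairs $w$ of distinct nodes.
- $R=\sum_w r_w$: the total rate. The traffic is *uniform* if all $r_w$ are equal.
- *Node rates*: the total rate originating at a node, and the total rate terminating at it.
- $\mathcal P_w$: the set of all paths joining the pair $w$.
- $x_p$: the flow on path $p$.

**The Optimal Routing Problem**

A routing of $r$ satisfies

$$x_p\ge0,\qquad \sum_{p\in\mathcal P_w}x_p=r_w,\qquad F_a=\sum_{p\ni a}x_p.\tag{2}$$

The minimum of (1) subject to (2) is denoted by $D^*(r)$. The traffic $r$ is said to *fit* a vector $F$ if it has a routing whose link flows are at most $F$. Walks may be used in place of paths, since erasing loops only lowers the flows.

## II. THE TURN-FORMULATED ENTROPY (TFE) ALGORITHM

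A *turn* at node $v$ is a pair $(a,b)$, where link $a$ enters $v$ and link $b$ leaves it. It is a *U-turn* if $b=\bar a$. A *turn flow* $f$ gives each node a symmetric nonnegative matrix indexed by its incident edges, and $f(a,b)$ denotes the entry for the edges of $a$ and $b$. The link flows, U-turn mass and entropy of $f$ are

$$F_a=\sum_b f(a,b),\qquad B(f)=\sum_a f(a,\bar a),\qquad S(f)=\sum_{(a,b)}f(a,b)\log\frac{F_a}{f(a,b)}.\tag{3}$$

By symmetry, $\sum_a f(a,b)=F_{\bar b}$. The turn flow is *balanced* if $F_a=F_{\bar a}$ for all $a$. In that case $F$ is stationary for the Markov chain on links with transition probabilities $f(a,b)/F_a$. The turn flow is *proper* if it is balanced and $B(f)=0$. Define

$$S^*=\max\{S(f): f\text{ proper},\ F\le C\},\qquad \Psi(s)=\min\{D(F): f\text{ proper},\ S(f)\ge s\}.\tag{4}$$

Both are convex programs, and neither refers to paths or OD pairs.

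The algorithm has two small parameters $\theta$ and $\tau$. Its only information about the traffic is $s=R\log n$. Put $s'=(1+2\theta)s$, and start from $y^{(0)}=0$ and $\beta^{(0)}=0$. Iteration $k$ computes

$$f^{(k)}\in\arg\min_{f:\,B(f)=0}\Big\{D(F)+\sum_a y^{(k)}_aF_a-\beta^{(k)}S(f)\Big\},\tag{5}$$

$$y_a^{(k+1)}=y^{(k)}_a+\tau\big(F^{(k)}_a-F^{(k)}_{\bar a}\big),\qquad \beta^{(k+1)}=\max\Big\{0,\ \beta^{(k)}+\frac{\tau}{n}\big(s'-S(f^{(k)})\big)\Big\}.\tag{6}$$

After $N_I=\lceil\tau^{-13}\rceil$ iterations, let $\bar f$ be the average of the $f^{(k)}$, with link flows $\bar F$. The output is

$$\hat F=(1-\theta)F'+\theta C/2,\qquad\text{where } F'_a=\min\{\bar F_a,\bar F_{\bar a}\}.\tag{7}$$

## III. GENERAL TIME COMPLEXITY ISSUES

Balance is not imposed in (5), so that problem separates by nodes. Each node solves a convex problem in at most $\Delta(\Delta-1)/2$ variables, and these problems of fixed size are assumed to be solved exactly. Equation (6) requires one number to be sent over each link and one network-wide sum. A serial iteration thus consists of $O(n)$ local operations. In a synchronous distributed implementation the sum takes time proportional to the diameter, as does the shortest path computation in an iteration of [1].

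The output is a vector of link flows. For uniform traffic, the proof of Lemma 2 converts it into routes by random walks and three single-commodity flow computations. For other traffic matrices it is proved that routes within $\hat F$ exist, but no bound is claimed on the work needed to find them.

## IV. THE OPTIMAL COST AND THE CONVERGENCE RATE

### A. Notation

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $\Delta,C_{\min},C_{\max},\rho$ below. They never depend on $\tau$ or $\theta$. These two numbers are fixed and sufficiently small, and $n$ is then sufficiently large. "With high probability" means with probability tending to one as $n\to\infty$. A scalar added to a vector is added to each component.

- $f^1$: the proper turn flow whose off-diagonal entries at $v$ equal $1/(d_v-1)$. All its link flows equal 1.
- $(\phi,\delta)$-*graph*: an $n$-node graph of maximum degree at most $\Delta$ with two properties.
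  - (P1) At least $\phi|U|$ edges leave every set $U$ of at most $n/2$ nodes.
  - (P2) Every set $U$ of at most $n^{1-\delta}$ nodes spans at most $(1+\delta)|U|$ edges.
- $\phi$: the constant of Proposition 3. Propositions 1–3 are in the Appendix.

### B. Assumptions

**(A1)** $G$ is uniformly distributed over the simple graphs with a prescribed degree sequence, where $3\le d_v\le\Delta$.

**(A2)** $0<C_{\min}\le C_a\le C_{\max}$ for all links.

**(A3)** $s=R\log n=\rho S^*$, for a constant $0<\rho<1$.

No distribution is assumed for the capacities. They may be selected with full knowledge of $G$. Corollary 1 shows that (A3) keeps the load at a fixed fraction of what the network can carry.

### C. Routings, Turn Flows, and the Dynamics of the Iteration

The first lemma shows that entropy is necessary in every network, random or not.

**Lemma 1:** Let $G$ be any graph with degrees in $[3,\Delta]$, and assume (A2). If uniform traffic of total rate $R$ fits $C$, then $R\log n\le S^*+o(n)$. Under (A3), uniform traffic has $D^*\ge\Psi(s)-o(n)$.

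*Proof:* By scaling the traffic down, it suffices to treat $R=O(n/\log n)$. Take a routing with link flows $F\le C$ and average it with its reversal. This does not increase the cost.

For $b\ne\bar a$, let $f(a,b)$ be the flow on paths that make the turn $(a,b)$. Let $f(a,\bar a)$ be the flow on paths that end with $a$. Then $f$ is a balanced turn flow with link flows $F$, and $f(a,\bar a)\le R/n$.

Generate a walk by choosing a uniform first link and then following the probabilities $f(a,b)/F_a$. Stop when a U-turn is drawn or $F_a=0$. Let $Q(p)$ be the probability of generating $p$. Since $x_p\le R/(n(n-1))$, Gibbs' inequality gives

$$R\log\big(n(n-1)\big)\le\sum_p x_p\log\frac R{x_p}\le\sum_px_p\log\frac1{Q(p)}=R\log|\mathcal L|+S(f).$$

Hence $S(f)\ge R\log n-o(n)$.

To remove the U-turns, first add $\zeta f^1$, where $\zeta=\Delta^2R/n$. For each diagonal entry $t$, belonging to an edge $e$, choose two other edges $e',e''$ at that node. Set the entry to zero, add $t/2$ to the entries $(e,e')$ and $(e,e'')$, and subtract $t/2$ from $(e',e'')$, keeping the matrix symmetric. Row sums are unchanged, and the choice of $\zeta$ keeps all entries nonnegative.

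Finally, multiply by $1-\omega$, where $\omega=2\zeta/C_{\min}=o(1)$. The result is proper, and its link flows are at most $(1-\omega)F+\omega C/2\le C$. By Proposition 1, its entropy is at least $R\log n-o(n)$ and its cost is at most $D(F)+o(n)$. Both claims follow, the second by Proposition 1(ii). □

The next two lemmas show that entropy is sufficient. They concern balanced turn flows with

$$F\le C_{\max},\qquad S(f)=\Omega(n),\qquad B(f)=O(\tau^6n).\tag{8}$$

Their proofs are in the Appendix.

**Lemma 2:** Let $f$ be a balanced turn flow on a $(\phi/2,\tau^6)$-graph. Suppose that (8) holds and that every row of every node matrix has two entries that are at least $\tau$. Then uniform traffic of total rate $S(f)/\log n$ fits $F+O(\tau)$.

**Lemma 3:** Under (A1), the following holds with high probability. Let $f$ be any balanced turn flow that satisfies (8) and has all off-diagonal entries at least $\tau$. Then every traffic matrix with total rate at most $S(f)/\log n$ and node rates at most $\tau^7$ fits $F+O(\tau)$.

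The last lemma describes the iteration.

**Lemma 4:** Under (A1)–(A3),

$$D(\bar F)\le\Psi(s')+O(\tau n),\qquad \sum_a|\bar F_a-\bar F_{\bar a}|=O(\tau^6n),\qquad S(\bar f)\ge s'-O(\tau^6n).$$

*Proof:* By induction $y_{\bar a}=-y_a$, so $\sum_ay_aF_a=0$ for balanced flows. Comparing $f^{(k)}$ in (5) with a minimizer for $\Psi(s')$ gives

$$\sum_ay^{(k)}_aF^{(k)}_a+\beta^{(k)}\big(s'-S(f^{(k)})\big)\le\Psi(s')-D(F^{(k)}).$$

Let $\Phi=\frac12\sum_ay_a^2+n\beta^2$. Since $F^{(k)}<C$, Equation (6) yields

$$\Phi^{(k+1)}\le\Phi^{(k)}+2\tau\big(\Psi(s')-D(F^{(k)})\big)+O(\tau^2n).$$

Sum over $k$. The first claim follows from $\Phi\ge0$ and the convexity of $D$. Since $D\ge0$ and $\Psi(s')=O(n)$, the sum also gives $\Phi^{(N_I)}=O(\tau N_In)$. By (6) and the concavity of $S$,

$$\bar F_a-\bar F_{\bar a}=\frac{y_a^{(N_I)}}{\tau N_I},\qquad s'-S(\bar f)\le\frac{n\beta^{(N_I)}}{\tau N_I}.$$

The Cauchy–Schwarz inequality now bounds both remaining errors by $O(n/\sqrt{\tau N_I})=O(\tau^6n)$. □

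### D. The Main Results

**Theorem 1:** Assume (A1), and fix $0<\epsilon<1$. There is a constant $r_0=\Omega(\epsilon^7)$ such that, with high probability, the following hold simultaneously for all capacities and rates satisfying (A2) and (A3).

(i) Every traffic matrix $r$ with total rate at most $R$ and node rates at most $r_0$ has
$$D^*(r)\le(1+\epsilon)\,\Psi(R\log n).$$

(ii) Uniform traffic of total rate $R$ has
$$(1-\epsilon)\,\Psi(R\log n)\le D^*\le(1+\epsilon)\,\Psi(R\log n).$$

**Theorem 2:** In the setting of Theorem 1, $\theta$ and $\tau$ can be chosen so that the TFE algorithm stops after
$$N_I=O(\epsilon^{-13})$$
iterations. With high probability, for all such capacities, every traffic matrix in (i) fits $\hat F$, and $D(\hat F)\le(1+\epsilon)\Psi(R\log n)$. For uniform traffic of total rate $R$, with optimal link flows $F^*$,
$$\frac{D(\hat F)-D^*}{D^*}\le\epsilon,\qquad \frac1n\sum_a(\hat F_a-F_a^*)^2=O(\epsilon).$$

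*Proof of Theorems 1 and 2:* Take $\theta=c_1\epsilon$, $\tau=c_2\theta$ and $r_0=\tau^7$, for small constants $c_1$ and $c_2$.

Each row of $\bar f$ has a ratio $F'_a/\bar F_a\le1$, taken to be 1 for a zero row. Multiply each entry by the smaller of the ratios for its row and its column. Then raise the diagonal until the row sums equal $F'$. This gives a balanced turn flow $f'$. The mass removed is at most $2\sum_a(\bar F_a-F'_a)$, and the mass added is no greater. By Lemma 4 and Proposition 1(i),

$$B(f')\le\|f'-\bar f\|_1=O(\tau^6n),\qquad S(f')\ge s'-O(\tau^3n).$$

Let $\hat f=(1-\theta)f'+\Delta\tau f^1$. Its off-diagonal entries are at least $\tau$. For $\theta\le1/4$ and small $c_2$,

$$S(\hat f)\ge(1+\theta/2)s-O(\tau^3n)\ge s.$$

Lemma 3 applies to $\hat f$. Thus every matrix in (i) fits $(1-\theta)F'+O(\tau)$, which is at most $\hat F$ for small $c_2$. For uniform traffic, Lemma 2 applies to $\hat f$ directly.

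By Proposition 1 and Lemma 4, for small $c_1$,

$$D(\hat F)\le D(\bar F)+\theta|\mathcal L|\le\Psi(s)+O(\theta n)\le(1+\epsilon/2)\Psi(s).$$

This proves (i). Lemma 1 then gives (ii) and the bound on the relative error.

Finally, the vectors that the uniform traffic fits form a convex set. This set contains $\hat F$, and $F^*$ minimizes $D$ on it. Each term of (1) has second derivative at least $2/C_{\max}^2$, so $\|\hat F-F^*\|_2^2\le C_{\max}^2(D(\hat F)-D^*)=O(\epsilon n)$. □

### E. Summary of the Results

The following corollaries assume (A1) and (A2). Each holds with high probability for fixed $0<\epsilon<1$.

**Corollary 1:** Uniform traffic with node rates $(1+\epsilon)S^*/(n\log n)$ does not fit $C$. Every traffic matrix with node rates at most $(1-\epsilon)S^*/(n\log n)$ does fit $C$. Thus the worst-case and uniform throughputs are asymptotically equal.

*Proof:* Apply Lemma 1, and Theorem 1(i) with $\rho=1-\epsilon$. □

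**Corollary 2:** If all capacities equal $C_0$, the throughput is

$$(1+o(1))\,\frac{C_0}{\log n}\sum_v d_v\log(d_v-1).\tag{9}$$

No graph with the same degrees carries more uniform traffic by a factor $1+\epsilon$. If, in addition, all degrees equal $d$, then uniform traffic satisfying (A3) has $D^*=(1+o(1))\,nd\rho/(1-\rho)$.

*Proof:* In a proper turn flow, a link $a$ entering $v$ contributes at most $F_a\log(d_v-1)$ to $S$, with equality for multiples of $f^1$. This determines $S^*$ for every wiring, and Lemma 1 holds for every wiring. In the regular case, Jensen's inequality shows that $\rho C_0f^1$ attains $\Psi(s)$. □

**Corollary 3:** Assume (A3), and let $r$ have total rate $R$ and node rates at most $r_0$. For all but a fraction $\sqrt\epsilon$ of the $n!$ relabelings of its nodes, the optimal cost lies between $(1-2\sqrt\epsilon)\Psi(s)$ and $(1+\epsilon)\Psi(s)$.

*Proof:* The relabelings average to uniform traffic, and $D^*$ is convex in $r$. By Theorem 1, $(1+\epsilon)\Psi(s)-D^*$ is therefore nonnegative with mean at most $2\epsilon\Psi(s)$. Apply Markov's inequality. □

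## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Comparison with Previous Results

**Iteration counts.** The distributed method of Awerbuch, Khandekar and Rao [3] takes a number of rounds nearly linear in the path length. Haeupler et al. [4] obtain subpolynomial parallel depth on undirected graphs. These methods cover general topologies and return a flow for each pair. Theorem 2 is confined to random graphs and returns link flows, but its iteration count does not grow with $n$.

No result of [1] is used here. In fact, Theorem 1 of that report does not hold as printed. Take $m$ disjoint copies of one OD pair with two identical paths. The step size required there moves $O(1/m)$ flow per pair in each iteration. Reaching a small fixed error therefore takes $\Omega(m)$ iterations, while the stated bound is independent of $m$.

**Throughput and cost.** The order $n/\log n$ for bounded-degree expanders follows from Leighton and Rao [5]. Singla, Godfrey and Kolla [6] bounded the throughput by total capacity divided by mean hop distance. They found experimentally that random regular graphs come close to this bound, and they left open whether random wiring is near-optimal for unequal degrees or line speeds. Corollary 2 settles the case of unequal bounded degrees asymptotically.

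The hop bound is not tight in that case. The mean distance is asymptotic to $\log n/\log\nu$, where $\nu=\sum d_v(d_v-1)/\sum d_v$ [7]. With equally many nodes of degrees 3 and 9, the hop bound is about $11.23\,C_0n/\log n$, whereas (9) gives about $10.40\,C_0n/\log n$.

Valiant's two-phase routing [8] shows that worst-case throughput is at least half of uniform throughput; see [9, Theorem 2]. Corollary 1 removes this factor of two for the present class of networks.

Aldous studied convex routing costs on a random layered network by the non-rigorous cavity method [10]. Exact limits are known on the complete graph, for shortest path flows [11] and for throughput with random capacities [12].

**Methods.** The sum in (9) occurs in the irregular Moore bound of Alon, Hoory and Linial [13] and in Lim's minimal volume entropy [14]. It also determines the mixing time of the non-backtracking walk, found by Ben-Hamou and Salez [15]. Their theorem would supply the mixing step for equal capacities and uniform traffic. Mixing at an entropic time is developed further in [16,17], and finishing with a few smoothing steps is standard; see, for example, [18]. Here the turn probabilities come from an optimization over the whole graph, and the traffic may depend on the graph as well. Lemmas 2 and 3 therefore have to hold for all choices at once. The iteration itself is a dual subgradient method with averaging [19].

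### B. Conclusions

For the random networks considered, one convex program over turn flows gives the throughput and the optimal delay under uniform traffic. Its solution also accommodates every traffic matrix with the same total and small node rates. The program can be solved to fixed accuracy in a number of iterations independent of the network size.

The results are asymptotic. The proofs require very large $n$, and the exponent 13 has not been optimized. Nodes of degree below three and unbounded degrees are excluded, so the independent-link model of [1] is not covered. That model, and the efficient extraction of routes for non-uniform traffic, are left for future work.

## APPENDIX

Three propositions are established first, followed by the proofs of Lemmas 2 and 3.

**Proposition 1:**

(i) $S$ is concave, homogeneous of degree one and nondecreasing, and $S(f)\le(\log\Delta)\sum_aF_a$. For turn flows with entries $O(1)$,
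$$|S(f)-S(f')|=O\big(\sqrt{n\|f-f'\|_1}\big).$$

(ii) For degrees in $[3,\Delta]$, both $S^*$ and $\Psi(\rho S^*)$ are $\Theta(n)$, and $\Psi$ has Lipschitz constant $O(1)$ on $[0,(1+\rho)S^*/2]$.

(iii) $D((1-\theta)F+\theta C/2)\le D(F)+\theta|\mathcal L|$ for $0<\theta<1$.

*Proof:* (i) Each row contributes its sum times the Shannon entropy of the normalized row. This function is nonnegative, concave and homogeneous, and hence nondecreasing. For the last bound, write $S=\sum F\log F-\sum f\log f$. The function $x\log x$ is $\frac12$-Hölder on bounded intervals, and the Cauchy–Schwarz inequality applies.

(ii) The flow $C_{\min}f^1$ and part (i) give $S^*=\Theta(n)$. Since $D(F)\ge\sum F_a/C_{\max}$, it follows that $\Psi(\rho S^*)=\Omega(n)$. Scaling a maximizer for $S^*$ gives $\Psi(tS^*)\le|\mathcal L|t/(1-t)$. As $\Psi$ is convex and nondecreasing, taking $t=(3+\rho)/4$ bounds its slope on the stated interval.

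(iii) Use convexity and $D(C/2)=|\mathcal L|$. □

**Proposition 2:** Consider a graph of maximum degree at most $\Delta$ that satisfies (P1) with constant $\phi/2$.

(i) The *lazy walk*, which takes each incident edge with probability $1/(2\Delta)$ and otherwise stays, is doubly stochastic. It contracts the Euclidean norm of zero-sum vectors by a factor $e^{-g}$, where $g=\Omega(1)$.

(ii) Every function $\psi$ on the nodes, with mean $\bar\psi$, satisfies
$$\sum_v|\psi(v)-\bar\psi|=O\Big(\sum_{\text{edges }uv}|\psi(u)-\psi(v)|\Big).$$

(iii) Given two mass distributions with equal totals and at most $m$ at each node, one can be moved to the other by a single-commodity flow with link flows $O(m)$.

(iv) Traffic with total rate $R$ and node rates at most $m$ fits $O(m+R\log n/n)$.

*Proof:* Part (i) is Cheeger's inequality. For (ii), apply (P1) to the level sets on each side of a median, and note that replacing the median by the mean costs a factor of at most two. For (iii), the net supply of a set $U$ is at most $m\min\{|U|,n-|U|\}$, so the max-flow min-cut theorem applies.

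For (iv), all transition probabilities of the lazy walk are at least $1/(2n)$ after $O(\log n)$ steps. Launching $2R/n$ from each node therefore delivers at least $R/n^2$ between all pairs, with link flows $O(R\log n/n)$. Use (iii) to spread the origins, and in reverse the destinations, so that each node has a total of $R/n$. Join the spread endpoints through a uniformly chosen intermediate node, as in [8]. This uses the all-pairs routing twice. □

**Proposition 3:** There is a constant $\phi>0$ such that, for each sufficiently small fixed $\delta>0$, the following hold with high probability under (A1). The graph $G$ is a $(\phi,\delta)$-graph, and it has $\lfloor\delta n\rfloor$ node-disjoint edges whose deletion leaves a $(\phi/2,\delta)$-graph.

*Proof:* In the pairing model, node $v$ has $d_v$ half-edges, and all half-edges are matched uniformly. For bounded degrees the result is simple with probability bounded away from zero, and it is then uniform [20]. It thus suffices to prove high-probability statements in this model. With degrees in $[3,\Delta]$, property (P1) holds with high probability for a fixed $\phi>0$ [21, Lemma 5.3].

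The expected number of $j$-node sets that span more than $(1+\delta)j$ edges is at most

$$(en/j)^j\,2^{\Delta j}\,(\Delta j/n)^{(1+\delta)j}=\big(e\Delta2^\Delta(\Delta j/n)^\delta\big)^j.$$

The sum over $1\le j\le n^{1-\delta}$ tends to zero, which proves (P2).

If $\delta<\phi$, then $G$ has no bridge. Indeed, the smaller side $U$ of a bridge has $|U|\le1/\phi$, so by (P2) it spans at most $|U|$ edges. Then $3|U|\le2|U|+1$, and $U$ would be a single node of degree one.

Let $K=\lceil2/\phi\rceil$. For small $\delta$, one can greedily choose $\lfloor\delta n\rfloor$ edges at mutual distances greater than $2K$. Let $U$ be a connected set with $|U|\le n/2$, and suppose that $j$ chosen edges touch it. If $j\ge2$, disjoint balls of radius $K$ inside $U$ show that $j\le|U|/K\le\phi|U|/2$. If $j\le1$, recall that at least two edges leave $U$. In either case at most half of the edges leaving $U$ are deleted. For a general set, sum over its components. □

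### Proof of Lemma 2

Put $R=S(f)/\log n$, $\delta=\tau^6$ and $\kappa=\tau/C_{\max}$. For turns with positive flow, define

$$P(a,b)=\frac{f(a,b)}{F_a},\qquad I(a,b)=\log\frac1{P(a,b)},\qquad c(a,b)=\lceil\tau^{-3}I(a,b)\rceil.$$

The hypothesis on the rows gives $P\le1-\kappa$. Hence $\kappa\le I\le\tau^3c\le(1+O(\tau^2))I$. Let

$$\tilde S=\sum f(a,b)c(a,b)\ge\tau^{-3}S(f),\qquad L=\lfloor(1-\tau^2)\tau^{-3}\log n\rfloor.$$

*Step 1: A walk with the correct link flows.* Choose a link $a_0$ and a positive integer $\xi_0$ with

$$\Pr[(a_0,\xi_0)=(b,j)]=\frac1{\tilde S}\sum_{a:\,c(a,b)\ge j}f(a,b).$$

Generate $a_1,a_2,\dots$ according to $P$, and advance the clock by $\xi_{t+1}=\xi_t+c(a_t,a_{t+1})$. Let $T$ be the first index with $\xi_T>L$. The walk traverses $a_0,\dots,a_{T-1}$. It starts at the tail $X$ of $a_0$ and stops at the tail $Y$ of $a_T$.

Each state $(b,j)$ is visited with probability $F_b/\tilde S$. This follows by induction on $j$. A turn $(a,b)$ contributes $f(a,b)/\tilde S$ through the initial law if $c(a,b)\ge j$. Otherwise it contributes the same amount through the state $(a,j-c(a,b))$.

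Link $b$ is therefore traversed $LF_b/\tilde S$ times in expectation. So sending traffic of total rate $R$ along the walk produces link flows at most $F$. Also, if $N_B$ counts the indices $t<T$ with $a_{t+1}=\bar a_t$, then (8) gives

$$\mathbb E T=O(\log n),\qquad \mathbb EN_B=LB(f)/\tilde S=O(\tau^6\log n).\tag{10}$$

A turn $(a,b)$ contributes $f(a,b)/\tilde S$ to $\Pr[(a_T,\xi_T)=(b,L+j)]$ exactly when $c(a,b)\ge j$. Hence $Y$ has the same law as $X$. Since $f(a,b)I(a,b)=O(1)$ and $S(f)=\Omega(n)$, this law gives each node probability $O(1/n)$.

*Step 2: The walk has almost full entropy.* Let $Z=(a_0,\xi_0)$ and $W=(a_0,\dots,a_T)$, and let $H$ denote Shannon entropy. Given $Z$, the negative logarithm of the probability of $W$ is

$$\sum_{t<T}I(a_t,a_{t+1})\ge(1-O(\tau^2))\,\tau^3(L-\xi_0).$$

Moreover $\mathbb E\xi_0\le\sum fc^2/\tilde S$. This is bounded in terms of $\tau$, because $P\log^2P$ is bounded. Thus

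$$H(W\mid Z)\ge(1-O(\tau^2))\log n.\tag{11}$$

*Step 3: The endpoint almost determines the walk.* Fix $Z$. A possible prefix $(a_0,\dots,a_t)$ with $\xi_t\le L$ has conditional probability at least $e^{-\tau^3L}\ge n^{-1+\tau^2}$. Since $I\ge\kappa$, it follows that $T\le T_{\max}=O(\tau^{-1}\log n)$. Distinct prefixes of the same length are disjoint events, so the walk can visit at most $1+T_{\max}n^{1-\tau^2}\le n^{1-\delta}$ nodes.

Weight each edge among these nodes by its expected number of traversals given $Z$. By (P2), any $j$ of these edges touch at least $j/(1+\delta)$ nodes. The fractional form of Hall's theorem therefore assigns a fraction $1/(1+\delta)$ of every edge to its endpoints, with a total of at most one at each node. The bipartite matching polytope is integral. So there is an assignment of edges to endpoints, at most one edge per node, that leaves at most a fraction $\delta$ of the weight unassigned. Fix such an assignment for each $Z$.

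Call a step *down* if its edge is assigned to the node it enters, and *up* if its edge is assigned to the node it leaves. Otherwise call it *loose*. By (10), $\mathbb EN_{\rm loose}=O(\tau^6\log n)$.

An up step that follows a down step is a U-turn. After any step there is at most one up continuation, and its probability is at most $1-\kappa$. Consequently

$$\mathbb EN_{\rm up}\le1+\mathbb EN_B+(1-\kappa)(\mathbb EN_{\rm up}+\mathbb EN_{\rm loose}),$$

which gives $\mathbb EN_{\rm up}=O(\tau^5\log n)$.

Form a string of length $T_{\max}$. Its symbol $t$ is blank if step $t$ is down or is not taken. Otherwise the symbol says which of the at most $\Delta$ edges at the head of $a_t$ was used. Given $Z$, $Y$, $T$ and the choice of $a_T$, this string determines $W$ by backward tracing, because a down step arrives along the edge assigned to its head.

A symbol that is non-blank with probability $p$ has entropy $O(\sqrt p)$. By subadditivity and the Cauchy–Schwarz inequality,

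$$H(W\mid Y,Z)\le O(\log T_{\max})+O\Big(\sqrt{T_{\max}\,\tau^5\log n}\Big)=O(\tau^2\log n).$$

Together with (11), this yields

$$H(Y\mid X)\ge H(Y\mid Z)\ge(1-O(\tau^2))\log n.\tag{12}$$

*Step 4: Completing the routing.* Let $p_X$ be the law of $Y$ given $X$. By (12), $\log(np_X(Y))$ has mean $O(\tau^2\log n)$, and its negative part has mean at most one. Markov's inequality gives

$$\Pr[p_X(Y)>n^{\tau-1}]=O(\tau).$$

The remaining part of $p_X$ has squared Euclidean norm at most $n^{\tau-1}$. Continue from $Y$ with $\lceil\tau\log n/g\rceil$ lazy steps, arriving at $Y'$. By Proposition 2(i), this part comes within $\ell_1$ distance $n^{-\tau/2}$ of a constant vector. Hence $(X,Y')$ is within total variation $O(\tau)$ of the product of the law of $X$ and the uniform law. All node probabilities remain $O(1/n)$ during the lazy steps, so these steps add $O(\tau)$ to each link flow.

Precede the walk by a single-commodity flow that moves the uniformly distributed origins to the law of $X$. By Proposition 2(iii), this adds $O(R/n)=o(1)$ to each link flow. The joint law of the origin and $Y'$ is now within total variation $O(\tau)$ of uniform.

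For each pair, discard any delivered traffic in excess of its demand. The unserved demand has total rate $O(\tau R)$ and node rates at most $R/n$. Proposition 2(iv) routes it with link flows $O(\tau)$. □

### Proof of Lemma 3

By linear programming duality, $r$ fits a vector $F''$ if and only if

$$\sum_wr_w\operatorname{dist}_\lambda(w)\le\sum_a\lambda_aF''_a$$

for all directed link lengths $\lambda\ge0$. Scale $\lambda$ to have sum $n/\tau$ and round each length up. This increases $\sum\lambda_aF_a$ by $O(n)$. With $M=\Delta+1/\tau$, it therefore suffices to prove

$$\sum_wr_w\operatorname{dist}_\lambda(w)\le\sum_a\lambda_aF_a+O(n)\tag{13}$$

for all nonnegative integer lengths with sum at most $Mn$. Let $R$ denote the total rate of $r$.

*Step 1: The mean distance.* Delete the $q=\lfloor\tau^6n\rfloor$ edges supplied by Proposition 3, and call the remaining graph $G_0$. At each endpoint of a deleted edge, remove that edge's row and column from the node matrix. Add the entry removed from each remaining row to the diagonal of that row.

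This gives a balanced turn flow $f_0$ on $G_0$ with unchanged link flows. Every row still has two entries that are at least $\tau$, and $S$ and $B$ change by $O(q)$. So Lemma 2 applies to $f_0$.

Let $\operatorname{dist}_0$ denote $\lambda$-distance in $G_0$. Let $\mu(i)=\frac1n\sum_v\operatorname{dist}_0(i,v)$, and let $\bar\mu$ be the mean of $\mu$. The routing of Lemma 2 shows that

$$\frac{S(f_0)}{\log n}\,\bar\mu\le\sum_a\lambda_a\big(F_a+O(\tau)\big).$$

Since $R\log n\le(1+O(\tau))S(f_0)$ and $\sum\lambda_a=O(n/\tau)$,

$$R\bar\mu\le\sum_a\lambda_aF_a+O(n).\tag{14}$$

Call $v$ *far from* $i$ if $\operatorname{dist}_0(i,v)>\mu(i)+\log n$. A distance function changes by at most $\lambda_a+\lambda_{\bar a}$ across the edge of $a$. By Proposition 2(ii), only $O(Mn/\log n)$ nodes are far from any given $i$.

*Step 2: Restoring the deleted edges.* Let $\sigma=\tau^6/(64M\Delta)$ and $\ell=\lceil\sigma\log n\rceil$. By a fixed rule, partition $G_0$ into connected *pieces* with between $\ell$ and $2\Delta\ell$ nodes. For example, repeatedly cut a minimal subtree with at least $\ell$ nodes from a rooted spanning tree, and merge the remainder with an adjacent piece.

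Orient the deleted edges arbitrarily. Call a piece *blocked* if there is a node $i$ such that every deleted edge with its head in the piece has its tail far from $i$.

*Claim:* With high probability, fewer than $q/2$ heads lie in blocked pieces. This holds simultaneously for all lengths as above and all choices of $q$ oriented edges whose deletion preserves (P1) with constant $\phi/2$.

To prove the claim, work in the pairing model. Fix disjoint sets $A$ and $A'$ of $q$ half-edges each, to serve as the heads and the tails. Condition on $A$ being matched to $A'$, and on the pairing of all other half-edges. This determines $G_0$ and its pieces, while the bijection from $A$ to $A'$ remains uniform.

Next fix the lengths on $G_0$, a node $i$ for each piece, and a set of $\lceil q/2\rceil$ members of $A$. Expose the partners of these members one at a time. At least $q/2$ partners are available at each exposure, and $O(Mn/\log n)$ of them are far from the node chosen for the member's piece. So the probability that all the partners are far is at most

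$$\left(O\Big(\frac{M}{\tau^6\log n}\Big)\right)^{q/2}.\tag{15}$$

The number of choices of $(A,A')$, the lengths, the nodes and the subset is at most

$$3^{\Delta n}\cdot2^{(M+\Delta)n}\cdot n^{n/\ell}\cdot2^q.\tag{16}$$

For fixed $\tau$, the logarithm of (16) is at most linear in $n$. The logarithm of (15) is at most a negative constant times $n\log\log n$. A union bound proves the claim. The event in the claim does not involve $f$, $r$ or the capacities.

*Step 3: Arbitrary pairs.* Call a piece *heavy* if the links of $G$ with an endpoint in it have total length greater than $\log n$. There are at most $2Mn/\log n$ heavy pieces, and they contain at most $8M\Delta\sigma n\le q/4$ nodes.

Let $U$ be the union of the pieces that are neither heavy nor blocked. The heads are distinct nodes, so $|U|\ge q/4$. From any origin $i$, each piece of $U$ can be entered along a deleted edge whose tail is not far from $i$. Crossing that edge and moving within the piece costs at most $\log n$. Hence, for *all* nodes $i$ and $j$,

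$$\operatorname{dist}_\lambda(i,j)\le\mu(i)+2\log n+\operatorname{dist}_\lambda(U,j).\tag{17}$$

Apply Proposition 2(ii) to $\mu$, and to $\operatorname{dist}_\lambda(U,\cdot)$, which vanishes on $U$. This gives

$$\sum_i|\mu(i)-\bar\mu|=O(Mn),\qquad\sum_j\operatorname{dist}_\lambda(U,j)=O(Mn/\tau^6).$$

Multiply (17) by $r_{(i,j)}$ and sum over all pairs. Since the node rates are at most $\tau^7$,

$$\sum_wr_w\operatorname{dist}_\lambda(w)\le R\bar\mu+2R\log n+O(\tau Mn)=R\bar\mu+O(n).$$

With (14), this proves (13). □

## REFERENCES

[1] J. K. Antonio, W. K. Tsai, and G. M. Huang, "Time complexity of a path-formulated optimal routing algorithm," Purdue University, Tech. Rep., Oct. 1992.

[2] D. P. Bertsekas and R. G. Gallager, *Data Networks*. Prentice-Hall, 1987.

[3] B. Awerbuch, R. Khandekar, and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," *ACM Trans. Algorithms*, vol. 9, 2012.

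[4] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang, "Parallel (1+ε)-approximate multi-commodity mincost flow in almost optimal depth and work," arXiv:2510.20456.

[5] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[6] A. Singla, P. B. Godfrey, and A. Kolla, "High throughput data center topology design," arXiv:1309.7066.

[7] R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem, "Distances in random graphs with finite variance degrees," *Random Structures Algorithms*, vol. 27, 2005.

[8] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, vol. 11, 1982.

[9] S. Abdu Jyothi, A. Singla, P. B. Godfrey, and A. Kolla, "Measuring and understanding throughput of network topologies," arXiv:1402.2531.

[10] D. Aldous, "Cost-volume relationships for flows through a disordered network," arXiv:cond-mat/0502346.

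[11] D. Aldous and S. Bhamidi, "Edge flows in the complete random-lengths network," arXiv:0708.0555.

[12] D. Aldous, C. McDiarmid, and A. Scott, "Uniform multicommodity flow through the complete graph with random edge-capacities," *Oper. Res. Lett.*, vol. 37, 2009.

[13] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[14] S. Lim, "Minimal volume entropy for graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[15] A. Ben-Hamou and J. Salez, "Cutoff for non-backtracking random walks on sparse random graphs," arXiv:1504.02429.

[16] C. Bordenave, P. Caputo, and J. Salez, "Cutoff at the 'entropic time' for sparse Markov chains," arXiv:1611.01079.

[17] C. Bordenave and H. Lacoin, "Cutoff at the entropic time for random walks on covered expander graphs," arXiv:1812.06769.

[18] D. J. Altschuler, "Long-range expanders: construction and cutoff," arXiv:2609.14945.

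[19] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, 2009.

[20] B. Bollobás, *Random Graphs*. Academic Press, 1985.

[21] I. Benjamini, G. Kozma, and N. Wormald, "The mixing time of the giant component of a random graph," *Random Structures Algorithms*, vol. 45, 2014.
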